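# ON THE RISK OF BAYES ESTIMATORS OF A LOCATION PARAMETER AT AND AWAY FROM THE MODE OF A UNIMODAL PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a location family $f_0(x-\theta)$ and strictly convex loss $\rho(d-\theta)$, the Bayes estimator for a uniform prior on an interval is known to improve there on the minimum risk equivariant (MRE) estimator. We show that this is a property of modes. For every $f_0$, every convex bowl-shaped $\rho$ and every unimodal prior $\pi$, proper or not, the risk of the Bayes estimator at each mode of $\pi$ is at most the MRE risk. We also compare the two risks at any $\theta$ with $\pi(\theta)>0$. For a bounded log-concave prior, the supremum of their ratio over all models and all strictly bowl-shaped losses is exactly $\sup\pi/\pi(\theta)$. For a bounded unimodal prior it is at most $1+\sup\pi/\pi(\theta)$, and this bound is sharp for contaminated uniform priors away from their modes. Throughout, equivariant estimators are assumed to have finite risk, and ties between Bayes estimates are broken in a fixed direction. Applications to uncertain constraints are given.

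*Key words and phrases:* Bayes estimator, location family, minimum risk equivariant estimator, unimodal prior, log-concave prior, uncertain constraint, minimax estimation.

## 1. Introduction

Let $X$ have density $f_0(x-\theta)$, with $f_0$ known, and let $\theta$ be estimated under loss $\rho(d-\theta)$. The MRE estimator $\delta_0$ has constant risk $R_0$ and is generalized Bayes for the flat prior. When $\theta$ is confined to an interval or a half-line, truncating the flat prior leads to an estimator $\delta_U$ whose risk is at most $R_0$ on the restricted space.

For the normal model and squared error, this is due to Katz (1961) for a half-line and to Gatsonis *et al.* (1987) for an interval. Hartigan (2004) extended it to convex sets in $\Re^p$. Farrell (1964) dealt with a half-line, general $f_0$ and strictly convex $\rho$. Marchand and Strawderman (2005) covered both kinds of constraint under any one of three assumptions: strictly convex loss, convex loss with a positive density, or bowl-shaped loss with a strict monotone likelihood ratio.

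Their work shows that, for the uniform prior, one may ask almost nothing of the model. The results known to us for other priors ask much more. Kubokawa (2005) and Marchand and Payandeh Najafabadi (2011) obtain dominating Bayes estimators on an interval for symmetric densities subject to shape conditions. Marchand and Nicoleris (2018) obtain minimax hierarchical Bayes estimators on a half-line for the normal model and squared error.

What is it about the uniform prior that makes the model irrelevant? The prior is flat, but it is also true that every point of its support is a mode. The second property makes sense for any unimodal prior $\pi$, one point at a time. This leads to a question which we have not seen raised: *must the Bayes estimator $\delta_\pi$ do at least as well as $\delta_0$ when $\theta$ is a mode of $\pi$, and how much worse can it do when $\theta$ is not?*

For a proper prior, comparing Bayes risks shows that $R(\theta,\delta_\pi)\le R_0$ for some $\theta$, but does not say where. For the normal model and squared error, the inequality at a mode can be derived from Stein's identity, in the manner of Hartigan (2004). No such identity is available in general.

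Put $\lambda=\sup\pi/\pi(\theta)$, where $\pi$ is bounded and $\pi(\theta)>0$. Under the conventions of Section 2, and with no shape condition on $f_0$, we prove the following.

(i) If $\rho$ is convex and $\theta$ is a mode of a unimodal prior, then $R(\theta,\delta_\pi)\le R_0$ (Theorem 3.1). For strictly convex $\rho$ and positive $f_0$, we identify all cases of equality.

(ii) If $\rho$ is strictly bowl-shaped, then $R(\theta,\delta_\pi)\le\lambda R_0$ for log-concave priors, and $R(\theta,\delta_\pi)\le(1+\lambda)R_0$ for unimodal priors (Theorem 4.1).

(iii) The constant $\lambda$ cannot be lowered for any log-concave prior at any point. The constant $1+\lambda$ is best possible over unimodal priors for every $\lambda>1$ (Theorem 5.1).

The dominance results for $\delta_U$ quoted above correspond to $\lambda=1$. By (i), arbitrary decreasing tails may be attached to a uniform prior without losing dominance on the interval under convex loss. By (iii), (i) is not a limiting case of the bounds away from the mode: the best constant for unimodal priors tends to 2 as $\lambda\downarrow1$, and then drops to 1.

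Marchand and Strawderman (2005) use Kubokawa's (1994) integral expression of risk difference, which needs the correction $\delta_\pi(x)-x$ to be monotone. This fails for priors as simple as a mixture of a uniform and a flat prior. We start instead from the classical decomposition of a convex loss into two-decision problems (compare Karlin and Rubin (1956) and Ehm *et al.* (2016)). The new step is to pair the sample points of each such problem so that the Bayes rule errs on at most one member of each pair.

Section 2 contains the notations and lemmas. Sections 3, 4 and 5 establish (i), (ii) and (iii) respectively.

## 2. Preliminaries and notations

A loss $\rho$ is called *bowl-shaped* if it is continuous, vanishes at 0, and is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. By a *convex loss* we mean a convex bowl-shaped loss. We assume that $E_0[\rho(X-m)]$ is finite for all $m$ and attains its minimum $R_0$ at some $m_0$. Thus $\delta_0(X)=X-m_0$.

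DEFINITION 2.1. A prior density $\pi$, not necessarily integrable, is *unimodal* if it is bounded, is not almost everywhere zero, and satisfies $\pi(t)\ge\min\{\pi(s),\pi(u)\}$ whenever $s<t<u$. We use the version with $\pi(t)=\max\{\pi(t-),\pi(t+)\}$. A *mode* is a point at which $\pi$ equals $\sup\pi$.

Uniform densities on intervals, bounded monotone densities and bounded log-concave densities are all unimodal.

All our comparisons concern one point $\theta$ with $\pi(\theta)>0$. Translating the prior, we take $\theta=0$ in the lemmas and proofs, so that $\lambda=\sup\pi/\pi(0)$. Let
$$\mathcal X=\Big\{x:\int\pi(x-u)f_0(u)\,du>0\Big\}.$$
Then $P_0(X\in\mathcal X)=1$. Indeed, $\pi$ is positive on an interval with endpoint 0, and $f_0$-almost every point has positive $f_0$-mass in each of its one-sided neighbourhoods.

For $x\in\mathcal X$, the posterior expected loss of the estimate $x-m$ is proportional to
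$$G_x(m)=\int\rho(u-m)\,\pi(x-u)f_0(u)\,du .$$
We assume that $G_x$ has a smallest minimizer $m(x)$. This is automatic if $\rho(\pm\infty)=\infty$, and in particular for convex losses. We set $\delta_\pi(x)=x-m(x)$, so that
$$R(0,\delta_\pi)=\int\rho(x-m(x))f_0(x)\,dx. \tag{2.1}$$
Always choosing the largest minimizer would do equally well. Some convention is needed: even for the flat prior, switching between two minimizers can raise the risk above $R_0$.

DEFINITION 2.2. A *contrast with sign change at $z$* is an integrable function $w=qf_0$, with $q>0$ on $(-\infty,z)$ and $q<0$ on $(z,\infty)$. We write $w^+$ and $w^-$ for its positive and negative parts, and
$$\psi(x)=\int\pi(x-u)w(u)\,du .$$

Note that $\int\pi(x-u)|w(u)|\,du>0$ for $x\in\mathcal X$. For bowl-shaped $\rho$ and $a<b$, the function
$$w_{a,b}(u)=\{\rho(u-b)-\rho(u-a)\}f_0(u) \tag{2.2}$$
is a contrast. This is because the factor in braces is positive for $u\le a$, negative for $u\ge b$, and strictly decreasing in between. The corresponding $\psi(x)$ is $G_x(b)-G_x(a)$.

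LEMMA 2.1. *Let $\pi$ be unimodal, let $w$ be a contrast, and let $x\in\mathcal X$. Then*
$$\psi(x)\le0\ \Rightarrow\ \int_x^\infty w^+\le\lambda\int_x^\infty w^-,\qquad 
\psi(x)\ge0\ \Rightarrow\ \int_{-\infty}^x w^-\le\lambda\int_{-\infty}^x w^+ .$$

PROOF. By reflection, it suffices to prove the first implication, and we may assume $x<z$. Put $k(u)=\pi(x-u)$ and $\kappa=\min\{k(x),k(z)\}$. By unimodality, $k\ge\kappa$ on $[x,z]$.

We also have $k\le\lambda\kappa$ on $(z,\infty)$. If $k(z)\ge k(x)$, this holds because $\lambda\kappa=\sup\pi$. If $k(z)<k(x)$, unimodality gives $k(u)\le k(z)=\kappa$ for $u>z$. Hence $\psi(x)\le0$ yields
$$\kappa\int_x^\infty w^+\le\int kw^+\le\int kw^-\le\lambda\kappa\int_x^\infty w^- .$$
If $\kappa$ were zero, this would force $\int k|w|=0$, contrary to $x\in\mathcal X$. Dividing by $\kappa$ gives the result.

The next lemma is the key to Section 3. It shows that, although $\psi$ may change sign many times, its values are ordered at the two ends of any interval around $z$ on which $w$ integrates to zero.

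LEMMA 2.2. *Let $\pi$ be unimodal with a mode at 0, and let $w$ be a contrast with sign change at $z$. If $s<z<t$ and $\int_s^tw=0$, then*
$$\psi(s)\ge\psi(t).$$
*Equality holds if $\pi$ is constant on each of $(-\infty,0)$ and $(0,\infty)$. If $f_0>0$ a.e., it holds for no other $\pi$.*

PROOF. Let $D(u)=\pi(s-u)-\pi(t-u)$. The density $\pi$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Therefore $D\ge0$ on $(-\infty,s)$, $D\le0$ on $(t,\infty)$, and $D$ is nonincreasing on $[s,t]$. Since $\int_s^tw=0$,
$$\psi(s)-\psi(t)=\int_{\Re\setminus[s,t]}D(u)w(u)\,du+\int_s^t\{D(u)-D(z)\}w(u)\,du ,$$
and both integrands are nonnegative.

Both vanish a.e. if $\pi$ is constant on each open half-line. Conversely, if $f_0>0$ a.e., equality forces $D=0$ a.e. outside $[s,t]$. On each half-line, $\pi$ is then both monotone and a.e. periodic with period $t-s$, and so is constant.

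For a contrast $w$, put $\mu=\int w^+$ and $\nu=\int w^-$. Define
$$s_h=\max\Big\{s\le z:\int_s^zw^+=h\Big\}\quad(0<h<\mu),\qquad t_h=\min\Big\{t\ge z:\int_z^tw^-=h\Big\}\quad(0<h<\nu).$$
The quantity
$$e(w)=\int_{\{\psi<0\}}w^++\int_{\{\psi\ge0\}}w^-$$
is the error made by using the sign of $\psi$ to guess the sign of $w$. The better of the two constant guesses has error $\mu\wedge\nu$. We write $|A|$ for the Lebesgue measure of a set $A$.

LEMMA 2.3. *If $\pi$ is unimodal with a mode at 0, then for every contrast $w$,*
$$e(w)=\mu\wedge\nu-g(w),\qquad\text{where}\quad g(w)=\big|\{0<h<\mu\wedge\nu:\ \psi(t_h)<0\le\psi(s_h)\}\big| .$$

PROOF. The maps $h\mapsto s_h$ and $h\mapsto t_h$ carry Lebesgue measure on $(0,\mu)$ and $(0,\nu)$ to $w^+(u)du$ and $w^-(u)du$. Hence $s_h$ and $t_h$ lie in $\mathcal X$ for almost all $h$, and
$$e(w)=|\{0<h<\mu:\psi(s_h)<0\}|+|\{0<h<\nu:\psi(t_h)\ge0\}| .$$
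If $\nu<h<\mu$, then $\int_{s_h}^\infty w>0$, and Lemma 2.1 with $\lambda=1$ gives $\psi(s_h)>0$ for almost all such $h$. Likewise, $\psi(t_h)<0$ for almost all $h$ with $\mu<h<\nu$. So only values $h<\mu\wedge\nu$ contribute to $e(w)$.

For these values, $\int_{s_h}^{t_h}w=0$. By Lemma 2.2, the events $\psi(s_h)<0$ and $\psi(t_h)\ge0$ are mutually exclusive. Neither occurs exactly when $\psi(t_h)<0\le\psi(s_h)$, and the result follows.

Our last lemma is the monotonicity argument of Karlin and Rubin (1956), with the prior in the role usually played by the likelihood.

LEMMA 2.4. *If $\rho$ is bowl-shaped and $\pi$ is bounded and log-concave, then $m(\cdot)$ is nondecreasing on $\mathcal X$.*

PROOF. Suppose that $x<x'$ are in $\mathcal X$ and that $a=m(x')<b=m(x)$. With $w=w_{a,b}$, put
$$P=\int\pi(x-u)w^+(u)\,du,\qquad N=\int\pi(x-u)w^-(u)\,du,$$
and define $P'$ and $N'$ in the same way at $x'$. Since $b$ is the smallest minimizer of $G_x$, we have $P<N$.

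Log-concavity gives $\pi(x-u)\pi(x'-u')\ge\pi(x-u')\pi(x'-u)$ for $u<u'$. Integrating against $w^+(u)w^-(u')$, we obtain $PN'\ge NP'$. If $N'=0$, then $P'=0$, contrary to $x'\in\mathcal X$. So $N'>0$ and $NP'\le PN'<NN'$. Thus $P'<N'$, that is, $G_{x'}(b)<G_{x'}(a)$. This contradicts the definition of $a$.

## 3. Main dominance results at a mode of the prior

THEOREM 3.1. *Let $f_0$ be any density, $\rho$ a convex loss, $\pi$ a unimodal prior, and $\theta$ a mode of $\pi$.*

(a) *We have $R(\theta,\delta_\pi)\le R_0$.*

(b) *Equality holds if $\pi$ is constant on each of $(-\infty,\theta)$ and $(\theta,\infty)$. If $\rho$ is strictly convex and $f_0>0$ a.e., the inequality is strict for every other $\pi$.*

PROOF. (a) Let $\rho'$ be the right derivative of $\rho$, and for $c\in\Re$ put
$$w_c(u)=-\rho'(u-c)f_0(u).$$
Convexity gives $|\rho'(y)|\le\rho(y-1)+\rho(y+1)$, so $w_c$ is a contrast with sign change at $c$. Denote the associated quantities by $\psi_c$, $\mu_c$ and $\nu_c$.

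By dominated convergence, the convex function $G_x$ is differentiable, with $G_x'(c)=\psi_c(x)$. Therefore, for $x\in\mathcal X$,
$$m(x)>c\iff\psi_c(x)<0. \tag{3.1}$$
For all $u$ and $m$, we may write
$$\rho(u-m)=\int|\rho'(u-c)|\;1[\,u<c<m\ \text{ or }\ m\le c<u\,]\,dc. \tag{3.2}$$
Substituting (3.2) in (2.1), and using (3.1) and Tonelli's theorem, we obtain
$$R(0,\delta_\pi)=\int e(w_c)\,dc .$$

Next, $\mu_c-\nu_c$ is the derivative of the convex function $E_0[\rho(X-c)]$. It is thus nonpositive for $c<m_0$ and nonnegative for $c>m_0$. Applying (3.2) with $m=m_0$ gives
$$R_0=\int_{-\infty}^{m_0}\mu_c\,dc+\int_{m_0}^\infty\nu_c\,dc=\int(\mu_c\wedge\nu_c)\,dc .$$
Lemma 2.3 now yields the expression
$$R_0-R(0,\delta_\pi)=\int g(w_c)\,dc, \tag{3.3}$$
whose right-hand side is nonnegative.

(b) If $\pi$ is constant on each open half-line, then $\psi_c(s_h)=\psi_c(t_h)$ by Lemma 2.2. Hence $g(w_c)=0$ for all $c$.

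Now suppose that $\pi$ is not of this form, that $\rho$ is strictly convex, and that $f_0>0$ a.e. Then $\mathcal X=\Re$, and $\psi_c(x)$ is strictly increasing in $c$. It is also jointly continuous in $(c,x)$, by dominated convergence, since $\pi$ and $\rho'$ are continuous off countable sets.

If $m(x)=x$ for all $x$, then $R(0,\delta_\pi)=0<R_0$. Otherwise, pick $s$ with $m(s)\ne s$. We treat the case $c=m(s)>s$, the other being its mirror image.

We have $\psi_c(s)=0$, so that $\int_s^\infty w_c\le0$ by Lemma 2.1. If this integral were zero, we would have
$$0=\int_{-\infty}^s\pi(s-u)w_c(u)\,du+\int_s^\infty\{\pi(s-u)-\pi(s-c)\}w_c(u)\,du .$$
Both integrands are nonnegative, so $\pi$ would vanish on $(0,\infty)$ and be constant on $(-\infty,0)$. This has been excluded. Hence $\int_s^\infty w_c<0$, and there is a unique $t>c$ with $\int_s^tw_c=0$. By Lemma 2.2, $\psi_c(t)<\psi_c(s)=0$.

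The integral $\int_s^tw_c$ is continuous in $(c,s,t)$ and strictly decreasing in $t>c$. So the solution $t=t(c,s)$ exists and is continuous in a neighbourhood of $(c,s)$. Increasing $c$ slightly, we reach a point at which
$$\psi_c(t(c,s))<0<\psi_c(s).$$
These inequalities persist on an open set of pairs $(c,s)$. It follows that $g(w_c)>0$ for all $c$ in some interval, and (3.3) is positive.

COROLLARY 3.1. *Let $\rho$ be a convex loss, let $J$ be an interval or a half-line, and let $\pi$ be a unimodal prior which equals $\sup\pi$ throughout $J$.*

(a) *For every $f_0$, we have $R(\theta,\delta_\pi)\le R_0$ for all $\theta\in J$.*

(b) *If $\rho$ is strictly convex, $f_0>0$ a.e. and $\pi$ is not constant, the inequality is strict in the interior of $J$.*

(c) *If $J$ is a half-line and $m_0$ is unique, then $\delta_\pi$ is minimax for the parameter space $J$.*

PROOF. Parts (a) and (b) are immediate from Theorem 3.1. For (c), Theorem 4.1 of Marchand and Strawderman (2005) states that, when the MRE estimator is unique, the minimax risk on a half-line equals $R_0$.

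*Remark* 3.1. Theorem 3.1(a) remains true if the prior has an integrable pole or an atom at the mode, as horseshoe and spike-and-slab priors do.

With a pole, $\pi$ is the sum of an integrable and a bounded function, so all the integrals above converge for almost every $x$. The proofs of Lemma 2.2, and of Lemma 2.1 with $\lambda=1$, use only the monotonicity of $\pi$ on each side of 0. An atom of mass $\alpha$ adds $\alpha w(x)$ to $\psi(x)$. This term is nonnegative at $s_h$ and nonpositive at $t_h$, so it reinforces each inequality in the proof of Lemma 2.3.

*Remark* 3.2. Theorem 3.1(a) holds for samples with any joint density $f(x_1-\theta,\dots,x_n-\theta)$. Given the ancillary vector of differences $X_i-X_n$, the observation $X_n$ follows a location family. Both $\delta_\pi$ and $\delta_0$ are computed within this family, and it remains only to integrate the conditional inequality. No shape condition on the conditional densities has to be checked. The same applies to Theorem 4.1 below.

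*Example* 3.1. Unimodality cannot be dropped, even at a global maximum of the prior and under squared error. Let $\pi$ be the indicator of
$$[-1-\eta,-1+\eta]\cup[-\eta^2,\eta^2],$$
with $\eta$ small. Let $f_0$ be the mixture of the uniform densities on $[0,\eta]$ and $[1,1+\eta]$, with weights $1-q$ and $q$.

For $x\in[0,\eta]$, the measure $\pi(x-u)f_0(u)du$ gives mass $q$ to the second interval and at most $2\eta$ to the first. As $\eta\to0$, therefore, $m(x)\to1$ uniformly on $[0,\eta]$, and $\liminf R(0,\delta_\pi)\ge1-q$. Meanwhile $R_0\to q(1-q)$. Since $q$ is arbitrary, the risk ratio is unbounded over models and uniform priors on two intervals.

## 4. Risk bounds at other points and for bowl-shaped losses

THEOREM 4.1. *Let $f_0$ be any density, $\rho$ a bowl-shaped loss, and $\pi$ a unimodal prior. Let $\pi(\theta)>0$ and $\lambda=\sup\pi/\pi(\theta)$.*

(a) *We have $R(\theta,\delta_\pi)\le(1+\lambda)R_0$.*

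(b) *If $\pi$ is log-concave, then $R(\theta,\delta_\pi)\le\lambda R_0$.*

PROOF. We enclose $m(\cdot)$ between the two nondecreasing functions
$$M(u)=m_0\vee\sup\{m(x):x\in\mathcal X,\ x<u\},\qquad L(u)=m_0\wedge\inf\{m(x):x\in\mathcal X,\ x>u\}.$$
They may be infinite, in which case $\rho(\pm\infty)$ is understood as a limit. For $u\in\mathcal X$, we have $L(u-)\le m(u)\le M(u+)$. Hence
$$L(u)\le m(u)\le M(u)\quad\text{for all but countably many }u\in\mathcal X. \tag{4.1}$$
For any function $H$, put $\Delta_H(u)=\rho(u-H(u))-\rho(u-m_0)$. Write $R_0=R_++R_-$, where $R_+=\int_{m_0}^\infty\rho(u-m_0)f_0(u)\,du$. We claim that
$$\int\Delta_M^+f_0\le\lambda R_+\qquad\text{and}\qquad\int\Delta_Mf_0\le(\lambda-1)R_+ . \tag{4.2}$$

For a finite set $T\subset\mathcal X$, define $M_T$ as $M$ was defined, but with $T$ in place of $\mathcal X$. This step function takes values $m_0=a_0<a_1<\dots<a_r$ and jumps at points $x_1<\dots<x_r$, where $a_j=m(x_j)$. Put $q_j(u)=\rho(u-a_j)-\rho(u-a_{j-1})$ and
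$$P(u)=\sum_{j:\,x_j<u}q_j^+(u),\qquad N(u)=\sum_{j:\,x_j<u}q_j^-(u),$$
so that $\Delta_{M_T}=P-N$.

By (2.2), each $q_jf_0$ is a contrast, and $G_{x_j}(a_j)\le G_{x_j}(a_{j-1})$. Applying Lemma 2.1 at $x_j$ and summing over $j$ gives
$$\int Pf_0\le\lambda\int Nf_0 .$$
For fixed $u$, the nonnegative sequence $\rho(u-a_j)$ first decreases and then increases. Its total decrease is therefore at most $\rho(u-m_0)$, and is zero when $u\le m_0$. Thus $\int Nf_0\le R_+$. Both inequalities in (4.2) follow with $M_T$ in place of $M$.

For each rational $y$ with $\mathcal X\cap(-\infty,y)$ nonempty, choose a sequence in this set along which $m$ tends to its supremum over the set. Let the finite sets $T_n$ increase to the union of these sequences. Then $M_{T_n}\to M$ pointwise. Since $\Delta_{M_{T_n}}(u)\ge-\rho(u-m_0)$, Fatou's lemma gives (4.2).

This argument used only the fact that $m(x)$ minimizes $G_x$. By reflection, (4.2) also holds with $L$ and $R_-$ in place of $M$ and $R_+$.

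(a) By (4.1) and the shape of $\rho$, for $f_0$-almost every $u$,
$$\rho(u-m(u))\le\max\{\rho(u-L(u)),\rho(u-M(u))\}\le\rho(u-m_0)+\Delta_L^+(u)+\Delta_M^+(u).$$
Integrating, we obtain $R(0,\delta_\pi)\le R_0+\lambda R_-+\lambda R_+=(1+\lambda)R_0$.

(b) By Lemma 2.4 and (4.1), $M=m\vee m_0$ and $L=m\wedge m_0$ at all but countably many points of $\mathcal X$. Hence $\Delta_m=\Delta_M+\Delta_L$ at these points. The second inequality in (4.2) and its reflection give $R(0,\delta_\pi)-R_0\le(\lambda-1)R_0$.

*Remark* 4.1. At a mode, we have obtained the bound $R_0$ whenever the loss is convex or the prior is log-concave. When neither condition holds, Theorem 4.1(a) gives only $2R_0$. We have not been able to decide whether the factor 2 can be replaced by 1 in that case.

## 5. Sharpness of the bounds and the case of uncertain constraints

For a unimodal prior $\pi$ and a point $\theta$ with $\pi(\theta)>0$, let
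$$W(\theta,\pi)=\sup\frac{R(\theta,\delta_\pi)}{R_0},$$
where the supremum is over all densities $f_0$ and all convex losses. For a nondegenerate closed interval or half-line $J$ and $0<\gamma<1$, let $\pi_{J,\gamma}$ be the contaminated uniform prior which equals 1 on $J$ and $\gamma$ elsewhere.

THEOREM 5.1. (a) *For every unimodal $\pi$, we have $W(\theta,\pi)\ge\sup\pi/\pi(\theta)$.*

(b) *We have $W(\theta,\pi_{J,\gamma})=1$ for $\theta\in J$, and $W(\theta,\pi_{J,\gamma})=1+1/\gamma$ for $\theta\notin J$.*

*The lower bounds are approached with absolute error loss and compactly supported $f_0$.*

PROOF. Take $\theta=0$ and $\rho(y)=|y|$, so that $m(x)$ is a median of the normalized measure $\pi(x-u)f_0(u)du$. Fix $d\ne0$ and $p,q>0$ with $p+q=1$. For $0<\epsilon<|d|$, let $f_0$ be the mixture of the uniform densities on $I_0=[0,\epsilon]$ and $I_1=[d,d+\epsilon]$, with weights $p$ and $q$. Then
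$$R_0\le(p\wedge q)|d|+\epsilon .$$

(a) Suppose that $\pi$ is continuous at $-d$ and that
$$q\,\pi(-d)>p\,\pi(0). \tag{5.1}$$
As $\epsilon\to0$, uniformly in $x\in I_0$, the measure $\pi(x-u)f_0(u)du$ gives mass $q\pi(-d)+o(1)$ to $I_1$ and at most $p\pi(0)+o(1)$ to $I_0$. For small $\epsilon$, we thus have $m(x)\in I_1$ for all $x\in I_0$, and $R(0,\delta_\pi)\ge p(|d|-\epsilon)$. Hence $W(0,\pi)\ge p/(p\wedge q)\ge p/q$.

Now let $p/q$ increase to $\pi(-d)/\pi(0)$. Then let $\pi(-d)$ tend to $\sup\pi$ through nonzero continuity points of $\pi$. This proves (a).

(b) The value on $J$ follows from (a) and Theorem 3.1. Suppose that $0\notin J$. Choose $d$ with $-d$ in the interior of $J$, and take $1<p/q<1/\gamma$. Then (5.1) holds, so that $m(x)\in I_1$ for $x\in I_0$ when $\epsilon$ is small.

Moreover, $\pi_{J,\gamma}$ equals $\gamma$ near both 0 and $d$. For $x\in I_1$, the masses of $I_0$ and $I_1$ are therefore $p\gamma$ and $q\gamma$, so that $m(x)\in I_0$. The risk is then at least $|d|-\epsilon$, which gives $W\ge1/q=1+p/q$. Let $p/q$ increase to $1/\gamma$. The matching upper bound is Theorem 4.1(a).

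Combining Theorems 3.1, 4.1 and 5.1 gives the answer to the question of Section 1.

COROLLARY 5.1. *Let $\pi$ be unimodal and $\pi(\theta)>0$.*

(a) *The inequality $R(\theta,\delta_\pi)\le R_0$ holds for all densities and all convex losses if and only if $\theta$ is a mode of $\pi$. In particular, the uniform priors on intervals, bounded or not, are the only unimodal priors for which it holds at every $\theta$ with $\pi(\theta)>0$.*

(b) *If $\pi$ is log-concave, then*
$$W(\theta,\pi)=\frac{\sup\pi}{\pi(\theta)} ,$$
*and this value is unchanged if the supremum is extended to all bowl-shaped losses.*

For instance, for a $N(0,\tau^2)$ prior, the worst-case ratio at $\theta$ is exactly $\exp\{\theta^2/(2\tau^2)\}$.

*Example* 5.1. Suppose that the constraint $\theta\in J=[a,b]$ is believed but is not certain. Under squared error, the Bayes estimator for $\pi_{J,\gamma}$ is
$$\delta(x)=x-\frac{\gamma E_0[X]+(1-\gamma)E_0\big[X\,1[x-b\le X\le x-a]\big]}{\gamma+(1-\gamma)P_0(x-b\le X\le x-a)} .$$
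For every $f_0$ with finite variance, its risk is at most $R_0$ on $J$ and at most $(1+1/\gamma)R_0$ on the whole line. By contrast, $\delta_U$ takes its values in $J$, and its risk is unbounded outside $J$. The estimator $\delta$ thus exploits the constraint while limiting the cost of its failure, in the spirit of Hodges and Lehmann (1952), with guarantees that do not depend on the model. For $b=\infty$, it is minimax on $[a,\infty)$ by Corollary 3.1.

*Example* 5.2. Following O'Hagan and Leonard (1976), one may instead treat the bounds as random. Give $\theta$ the density $1[A\le\theta\le B]$ conditionally on $(A,B)$, so that $\pi(\theta)=P(A\le\theta\le B)$.

If $A\le a$ and $B\ge b$ with probability one, then Corollary 3.1 applies with $J=[a,b]$, whatever the joint distribution of $A$ and $B$. If instead $A$ and $B$ are independent with log-concave densities, or if $A$ has a log-concave density and $B=\infty$, then $\pi$ is log-concave. Theorem 4.1(b) then gives
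$$R(\theta,\delta_\pi)\le\frac{R_0}{P(A\le\theta\le B)}$$
for every model and every bowl-shaped loss. The risk is inflated by at most the reciprocal of the prior probability that the true value satisfies the constraint.

For $A\sim N(0,\tau^2)$ and $B=\infty$, Marchand and Nicoleris (2018) show that $\delta_\pi$ is minimax on $[0,\infty)$ in the normal model under squared error. Corollary 5.1 gives $W(\theta,\pi)=1/\Phi(\theta/\tau)>1$, so their result does not extend to all models and convex losses. It does extend if $A$ is replaced by $\min(A,0)$, provided that the MRE estimator is unique.

## REFERENCES

Ehm, W., Gneiting, T., Jordan, A. and Krüger, F. (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings, *Journal of the Royal Statistical Society, Series B*, **78**, 505–562.

Farrell, R. H. (1964). Estimators of a location parameter in the absolutely continuous case, *Annals of Mathematical Statistics*, **35**, 949–998.

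Gatsonis, C., MacGibbon, B. and Strawderman, W. E. (1987). On the estimation of a restricted normal mean, *Statistics & Probability Letters*, **6**, 21–30.

Hartigan, J. (2004). Uniform priors on convex sets improve risk, *Statistics & Probability Letters*, **67**, 285–288.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions, *Annals of Mathematical Statistics*, **23**, 396–407.

Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio, *Annals of Mathematical Statistics*, **27**, 272–299.

Katz, M. (1961). Admissible and minimax estimates of parameters in truncated spaces, *Annals of Mathematical Statistics*, **32**, 136–142.

Kubokawa, T. (1994). A unified approach to improving equivariant estimators, *Annals of Statistics*, **22**, 290–299.

Kubokawa, T. (2005). Estimation of bounded location and scale parameters, *Journal of the Japan Statistical Society*, **35**, 221–249.

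Marchand, É. and Nicoleris, T. (2018). Inference for a constrained parameter in presence of an uncertain constraint, arXiv:1806.02594.

Marchand, É. and Payandeh Najafabadi, A. T. (2011). Bayesian improvements of a MRE estimator of a bounded location parameter, *Electronic Journal of Statistics*, **5**, 1495–1502.

Marchand, É. and Strawderman, W. E. (2005). Improving on the minimum risk equivariant estimator of a location parameter which is constrained to an interval or a half-interval, *Annals of the Institute of Statistical Mathematics*, **57**, 129–143.

O'Hagan, A. and Leonard, T. (1976). Bayes estimation subject to uncertainty about parameter constraints, *Biometrika*, **63**, 201–203.
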